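\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qa}{q_{\mathrm a}}
\newcommand{\qr}{q_{\mathrm r}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ba}{\boldsymbol a}

\begin{document}

\title{Minimax Rate of Distributed Derivative-free Learning over a Network with Sparse Activity and Packet Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network of $N$ nodes, each node is active with probability $\qa$ at each time-slot. It then observes one noisy value of its local utility and receives that of each other active node with probability $\qr$. For a smooth and strongly concave objective, Li, Assaad and Zheng bounded the mean square error per node after $k$ slots by $O(\qr^{-1}(\qa k)^{-1/2})$, with a constant that grows with $N$. We determine the optimal dependence on the network. For a fixed mean number $\lambda=N\qa$ of active nodes, an algorithm using the same messages attains $O((\qr\qa k)^{-1/2})$ uniformly in $N$. We prove a matching lower bound for all algorithms using these messages, at every horizon. The lower bound extends to arbitrary messages until $\qa k$ reaches $(1-o(1))\ln N/(\lambda\qr)$. Beyond a multiple of this time, relaying attains $O((\qa k)^{-1/2})$ with no loss in $\qr$, which is optimal even for a central controller. The upper and lower bounds differ by the square root of a condition number, and we remove this factor for weakly coupled utilities.
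\end{abstract}

\begin{IEEEkeywords}
Derivative-free learning, sparse activity, packet loss, minimax rate, distributed algorithm
\end{IEEEkeywords}

\section{Introduction}

We study a network of $N$ nodes that wake up at random and try to maximize the sum of their utilities. Battery-powered sensors and wireless links with bursty traffic operate in this way. The utility of a node depends on the actions of all active nodes and on a random environment, and no formula for it is available. An active node plays one action, measures one noisy value and broadcasts it over unreliable links.

This model is due to Li, Assaad and Zheng \cite{laz}. Let $\qa$ be the probability of being active, $\qr$ the probability of receiving a packet, and $D_k$ the mean square distance per node to the optimum at time-slot $k$. Their main result \cite[Theorem~4]{laz} states that the algorithm DOSP-S satisfies
\begin{equation}\label{eq:old}
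D_k\le \Xi\,\qr^{-1}(\qa k)^{-1/2}
\end{equation}
for large $k$. The exponent of $k$ is optimal even for a single node \cite{pt,shamir}. The price of the network itself is left open:
\begin{itemize}
\item Must the error grow with $N$ when the mean number $\lambda=N\qa$ of active nodes is fixed? The constant $\Xi$ does (Remark~\ref{rem:compare}).
\item What is the true cost of packet loss, and can other messages avoid it?
\end{itemize}

\subsection{Related work}

For a single learner, the optimal error in function value for a smooth and strongly concave function of $N$ variables is of order $N/\sqrt k$ \cite{shamir,apt20,acpt}. Recent work settles the dependence on dimension under higher-order smoothness \cite{zhang,loginov} and shows that general concave functions are harder \cite{rh}. If a central controller applies the bound $N/\sqrt k$ to the present model, it obtains $D_k=O(\qa^{-1}k^{-1/2})$. This exceeds $(\qa k)^{-1/2}$ by a factor $\sqrt{N/\lambda}$.

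Most distributed derivative-free methods address consensus problems, in which each node evaluates its own function at its own copy of the variable \cite{sahu,apt21,mhanna}. In our problem a node controls one coordinate, and part of its effect is visible only to other nodes. Li and Assaad \cite{la} treat this problem when all nodes are always active. Tang, Ren and Li \cite{trl} relay tables of observations over a fixed graph with bounded delays, and asynchronous methods appear in \cite{shen,behm}. Lower bounds with random activation or imperfect communication exist for other learning problems \cite{ccm,madh}. To our knowledge, \eqref{eq:old} is the best guarantee for the model of \cite{laz}, and no lower bound involving $\qr$ is known.

Several of our tools are classical. Weighting a function value by the score of the perturbation goes back to \cite{kk,williams}, and the density we use is the one of least Fisher information on an interval \cite{huber}. The use of a second-order smoothing error follows \cite{adx}. Our relaying protocol borrows the exchange of tables from \cite{trl} and a step-size schedule from \cite{stich}, and logarithmic broadcast times are familiar from rumor spreading \cite{pittel}. The lower bounds start from bounded perturbations of a quadratic, as in \cite{pt,shamir,apt20}.

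\subsection{Our contribution}

Let $\mu$ be the curvature per activation and $\kappa$ the condition number. Let $V_0$ bound the second moment of the observed global utility, and $V_1$ the sum of the second moments of the observed local utilities. Put $V=V_0+V_1/\qr$. We prove the following.
\begin{itemize}
\item With the messages of \cite{laz} and weaker assumptions, $D_k\le(3+o(1))\mu^{-1}\sqrt{\kappa V/(\qa k)}$, together with a bound at finite $k$ that is uniform in $N$ (Theorem~\ref{thm:rate}). This gains a factor $\lambda N\sqrt\kappa$ over the analysis of \cite{laz}, even after its step-sizes are retuned. For weakly coupled utilities, no bound on the curvature in a node's own action is needed (Proposition~\ref{prop:weak}).
\item The order $\mu^{-1}\sqrt{V/(\qa k)}$ is necessary at every horizon when nodes exchange only their utilities and $\lambda$ is bounded. It is necessary for \emph{arbitrary} messages until the broadcast time of the network (Theorem~\ref{thm:lower}). The difficulty is that a lost value can come back through relays, and that nodes can signal through their actions.
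\item After a multiple of the broadcast time, $V$ can be replaced by $V_0$, and this is optimal (Theorems~\ref{thm:relay} and~\ref{thm:minimax}).
\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:example} an example. The algorithm is described in Section~\ref{sec:algo}. Sections~\ref{sec:as} and~\ref{sec:rate} study its almost sure convergence and its rate. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists what remains open. Table~\ref{tab} collects the notation.

\begin{table}[h]
\caption{Main notations}\label{tab}
\centering
\begin{tabular}{|c|l|}
\hline
$\delta_{i,k}$, $n_k$, $\lambda$ & activity of node $i$, number of active nodes, its mean\\ \hline
$\mathcal I^{(i,k)}$ & nodes whose message reaches node $i$ at slot $k$\\ \hline
$a_{i,k}$, $\widehat a_{i,k}$ & estimate of $a_i^*$, action actually played\\ \hline
$u_i$, $\widetilde u_{i,k}$, $F$ & local utility, its observation, average global utility\\ \hline
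$R$, $r$ & largest half-length of an action interval, margin of $\ba^*$\\ \hline
$\mu$, $\kappa$ & curvature per activation, condition number\\ \hline
$V_0$, $V_1$, $V$ & second-moment bounds, $V=V_0+V_1/\qr$\\ \hline
\end{tabular}
\end{table}

\section{System Model and Assumptions}\label{sec:model}

\subsection{Network model}

The variable $\delta_{i,k}\in\{0,1\}$ equals $1$ when node $i$ is active at slot $k$, and $n_k=\sum_i\delta_{i,k}$. An active node plays an action in $\mathcal A_i=[a_{i,\min},a_{i,\max}]$, makes an observation and then broadcasts one message. We write $\mathcal A=\prod_i\mathcal A_i$, denote by $R_i$ the half-length of $\mathcal A_i$, and put $R=\max_iR_i$.

\begin{assumption}\label{as:net}
The $\delta_{i,k}$ are i.i.d.\ with mean $\qa\in(0,1]$. The message of an active node reaches each other active node with probability $\qr\in(0,1]$, independently over ordered pairs and slots.
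\end{assumption}

\subsection{Utility functions}

The local utility $u_i(\ba,\bs\delta,\mathbf S)$ depends on $\ba$ only through the actions of the active nodes, and it is zero if $\delta_i=0$. The environment states $\mathbf S_k$ are i.i.d. If $\ba$ is played at slot $k$, node $i$ observes
\[
\widetilde u_{i,k}=u_i(\ba,\bs\delta_k,\mathbf S_k)+\delta_{i,k}\eta_{i,k},
\]
where the noise vector $\bs\eta_k$ has mean zero. Activity, receptions, states and noise vectors are mutually independent, and independent across slots. Define
\[
G(\ba,\bs\delta)=\E_{\mathbf S}\sum_iu_i(\ba,\bs\delta,\mathbf S),\qquad F(\ba)=\E_{\bs\delta}G(\ba,\bs\delta).
\]

\begin{assumption}\label{as:mom}
There are $V_0,V_1>0$ such that, for every played $\ba\in\mathcal A$ and all $i,k$,
\[
\E\Big[\Big(\sum_j\widetilde u_{j,k}\Big)^2\Bigm|\delta_{i,k}=1\Big]\le V_0,\qquad
\E\Big[\sum_j\widetilde u_{j,k}^2\Bigm|\delta_{i,k}=1\Big]\le V_1 .
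\]
\end{assumption}

\subsection{Problem formulation}

The nodes seek the maximizer $\ba^*$ of $F$ over $\mathcal A$.

\begin{assumption}\label{as:F}
The function $F$ is twice differentiable, and each $a_i^*$ is at distance at least $r>0$ from the ends of $\mathcal A_i$. There are $\mu>0$ and $\kappa\ge1$ such that, for all $\ba\in\mathcal A$ and all $i$,
\begin{align}
(\ba-\ba^*)^T\nabla F(\ba)&\le-\qa\mu\|\ba-\ba^*\|^2,\label{eq:rsi}\\
\partial_{ii}F(\ba)&\ge-\kappa\qa\mu .\label{eq:diag}
\end{align}
\end{assumption}

\begin{remark}\label{rem:assump}
The hypotheses of \cite[Theorem~4]{laz} imply Assumptions~\ref{as:mom} and~\ref{as:F}. That theorem assumes \eqref{eq:rsi} with a constant $\alpha_F=\qa\mu$, and $|\partial_{ij}G|\le\alpha_G$ for all $i,j$. Since inactive nodes have no effect,
\begin{equation}\label{eq:hess}
|\partial_{ii}F|\le\qa\alpha_G,\qquad|\partial_{ij}F|\le\qa^2\alpha_G\quad(i\ne j).
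\end{equation}
Hence $\kappa=\alpha_G/\mu$ is admissible. Also $\alpha_F\le\qa\alpha_G$, so it is $\mu$, and not $\alpha_F$, that can stay fixed as $N$ grows. The analysis in \cite{laz} further uses $\E_{\mathbf S}u_j^2\le n_kL^2\sigma_{\ba}^2$ and uncorrelated noises of variance $\sigma_\eta^2$, where $L$ is a Lipschitz constant and $\sigma_{\ba}$ bounds the actions. For $\lambda\ge1$ this gives
\[
V_0=O(\lambda\sigma_\eta^2+\lambda^3L^2\sigma_{\ba}^2),\qquad V_1=O(\lambda\sigma_\eta^2+\lambda^2L^2\sigma_{\ba}^2).
\]
Independence of the receptions at different nodes is used only from Section~\ref{sec:relay} on.
\end{remark}

The \emph{history} of a node lists its active slots, its actions and observations, and the messages it received with their senders. A \emph{protocol} specifies the estimate $a_{i,k}$ and the played action $\widehat a_{i,k}$ as functions of the history of node $i$ before slot $k$. The message of slot $k$ may also depend on $\widetilde u_{i,k}$ and may have any length. These rules may use the model parameters, the horizon, and private or shared random seeds. A protocol is \emph{plain} if the message of node $i$ is always $\widetilde u_{i,k}$, as in DOSP-S. Performance is measured by
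\[
d_k=N^{-1}\|\ba_k-\ba^*\|^2,\qquad D_k=\E d_k .
\]

\section{Motivating Example}\label{sec:example}

In the power control problem of \cite{laz}, link $i$ transmits with power $e^{a_i}$, where $a_i\in[a_{\min},a_{\max}]$, and
\[
u_i=\omega_1\ln\frac{s_{ii}e^{a_i}}{\sigma_0^2+\sum_{j\ne i}\delta_js_{ji}e^{a_j}}-\omega_2e^{a_i}.
\]
The first term is concave in $\ba$, and each other active link contributes at most $\omega_1/4$ to $-\partial_{ii}G$. If the optimum is interior, Assumption~\ref{as:F} therefore holds with $\mu=\omega_2e^{a_{\min}}$ and $\kappa\mu=\omega_2e^{a_{\max}}+\omega_1\lambda/4$, whatever the value of $N$.

The harm that link $i$ causes by interference appears only in the utilities of the other links. A lost packet thus removes information that link $i$ cannot measure for itself. Our lower bounds isolate this feature.

\section{Learning Algorithm with Sporadic Updates}\label{sec:algo}

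\subsection{Estimation of the gradient}

We keep the estimate of the global utility from \cite{laz},
\[
\widetilde f_{i,k}=\widetilde u_{i,k}+\qr^{-1}\sum_{j\in\mathcal I^{(i,k)}}\widetilde u_{j,k},
\]
and change the perturbation and its weight. Each node privately draws $\Phi_{i,k}$ with density $\varphi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. For the analysis, inactive nodes draw one too. The score is $\psi(x)=-\varphi'(x)/\varphi(x)=\pi\tan(\pi x/2)$, and direct integration gives
\[
\E\Phi_{i,k}=\E\psi(\Phi_{i,k})=0,\qquad\E\Phi_{i,k}^2=\frac13-\frac2{\pi^2}<\frac17,\qquad\E\psi(\Phi_{i,k})^2=\pi^2 .
\]

\begin{proposition}\label{prop:grad}
Fix $\ba$ and $\gamma>0$ with $\ba+[-\gamma,\gamma]^N\subseteq\mathcal A$. Let $\widehat\ba=\ba+\gamma\bs\Phi_k$ be played, and put $g_{i,k}=\gamma^{-1}\delta_{i,k}\psi(\Phi_{i,k})\widetilde f_{i,k}$. Then
\begin{equation}\label{eq:grad}
\E\bs g_k=\E\nabla F(\widehat\ba),\qquad\E g_{i,k}^2\le\pi^2\qa V/\gamma^2 .
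\end{equation}
If $\widetilde f_{i,k}$ is replaced by $\sum_j\widetilde u_{j,k}$, the same holds with $V_0$ in place of $V$. Under \eqref{eq:diag},
\begin{equation}\label{eq:drift}
(\ba-\ba^*)^T\E\bs g_k\le\E\big[(\widehat\ba-\ba^*)^T\nabla F(\widehat\ba)\big]+\lambda\mu\kappa\gamma^2/7 .
\end{equation}
\end{proposition}

\begin{IEEEproof}
We drop the index $k$. Given everything except the receptions, $\widetilde f_i$ has mean $\sum_j\widetilde u_j$ and variance $(\qr^{-1}-1)\sum_{j\ne i}\widetilde u_j^2$. Thus $\E[\widetilde f_i^2\mid\bs\Phi,\delta_i=1]\le V$, which gives the bound on $\E g_i^2$.

Next, $\gamma\E g_i=\E[\delta_i\psi(\Phi_i)G(\widehat\ba,\bs\delta)]$. Each $G(\cdot,\bs\delta)$ with $\bs\delta$ of positive probability is bounded, by Assumption~\ref{as:mom}. When $\delta_i=0$, $G(\widehat\ba,\bs\delta)$ does not depend on $\Phi_i$, so the factor $\delta_i$ can be removed. Integrating by parts in $\Phi_i$, with $\varphi(\pm1)=0$,
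\[
\gamma\E g_i=\E[\psi(\Phi_i)F(\widehat\ba)]=\gamma\E\partial_iF(\widehat\ba).
\]
The case of the exact sum is identical.

Finally, let $\widehat\ba^{(i)}$ be $\widehat\ba$ with coordinate $i$ reset to $a_i$. It is independent of $\Phi_i$. By the mean value theorem and \eqref{eq:diag},
\[
-\E[\gamma\Phi_i\partial_iF(\widehat\ba)]=-\E\big[\gamma\Phi_i\big(\partial_iF(\widehat\ba)-\partial_iF(\widehat\ba^{(i)})\big)\big]\le\kappa\qa\mu\gamma^2/7 .
\]
Summing over $i$ and writing $\ba-\ba^*=(\widehat\ba-\ba^*)-\gamma\bs\Phi$ gives \eqref{eq:drift}.
\end{IEEEproof}

No mixed derivative enters \eqref{eq:drift}. In contrast, the bias bound of \cite{laz} adds up all $N^2$ second derivatives.

\subsection{Learning algorithm}

Define
\begin{equation}\label{eq:steps}
\varepsilon_k=\frac1\mu\sqrt{\frac{\kappa V}{\qa k}},\qquad\gamma_k=2\sqrt{\frac{\varepsilon_k}\kappa},\qquad\beta_k=\frac1{\qa\mu k}.
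\end{equation}
Let $\gamma_{i,k}=\min\{\gamma_k,R_i\}$ and $\mathcal C_{i,k}=[a_{i,\min}+\gamma_{i,k},a_{i,\max}-\gamma_{i,k}]$. These intervals increase with $k$, so every action played by Algorithm~\ref{alg} is feasible. The algorithm is plain. It uses no shared randomness and needs neither the horizon nor the margin $r$.

\begin{algorithm}[h]
\caption{Learning algorithm for node $i$}\label{alg}
Let $a_{i,1}$ be the midpoint of $\mathcal A_i$. At each slot $k\ge1$:
\begin{enumerate}
\item If $\delta_{i,k}=0$, keep $a_{i,k+1}=a_{i,k}$.
\item If $\delta_{i,k}=1$:
\begin{enumerate}
\item draw $\Phi_{i,k}$ and play $\widehat a_{i,k}=a_{i,k}+\gamma_{i,k}\Phi_{i,k}$;
\item broadcast $\widetilde u_{i,k}$ and form $\widetilde f_{i,k}$;
\item let $a_{i,k+1}$ be the projection of $a_{i,k}+\beta_k\gamma_{i,k}^{-1}\psi(\Phi_{i,k})\widetilde f_{i,k}$ onto $\mathcal C_{i,k}$.
\end{enumerate}
\end{enumerate}
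\end{algorithm}

\section{Almost Sure Convergence}\label{sec:as}

Assumptions~\ref{as:net}--\ref{as:F} are in force unless stated otherwise. Let $\mathcal F_k$ be the $\sigma$-field of all events before slot $k$, and put
\[
x_0=\frac{16V}{\kappa\mu^2\qa r^4},\qquad k_0=\max\{2,\lceil x_0\rceil\}.
\]
Since $\gamma_k^4=r^4x_0/k$, we have $\gamma_{i,k}=\gamma_k\le r$ and $a_i^*\in\mathcal C_{i,k}$ for $k\ge k_0$.

\begin{proposition}\label{prop:rec}
For $k\ge k_0$, let $\rho_k=-(\lambda\mu)^{-1}\E[(\widehat\ba_k-\ba^*)^T\nabla F(\widehat\ba_k)\mid\mathcal F_k]$. Then $\rho_k\ge d_k$ and
\begin{equation}\label{eq:rec}
\E[d_{k+1}\mid\mathcal F_k]\le d_k-\frac2k\rho_k+\frac{4\varepsilon_k}k .
\end{equation}
\end{proposition}

\begin{IEEEproof}
The first claim follows from \eqref{eq:rsi} and Jensen's inequality. The projection does not increase the distance to $a_i^*$, so $Nd_{k+1}\le\|\ba_k-\ba^*+\beta_k\bs g_k\|^2$. Expanding the square and applying Proposition~\ref{prop:grad},
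\[
\E[d_{k+1}\mid\mathcal F_k]\le d_k-\frac2k\rho_k+\frac{2\kappa\gamma_k^2}{7k}+\frac{\pi^2V}{\qa\mu^2k^2\gamma_k^2}.
\]
By \eqref{eq:steps}, the last two terms equal $(8/7)\varepsilon_k/k$ and $(\pi^2/4)\varepsilon_k/k$.
\end{IEEEproof}

\begin{theorem}\label{thm:as}
For every $c\in[0,1/2)$, Algorithm~\ref{alg} satisfies $k^cd_k\to0$ almost surely.
\end{theorem}

\begin{IEEEproof}
Let $z_k=k^cd_k$ and $e_k=4(k+1)^c\varepsilon_k/k$, which is summable. As $(1+1/k)^c(1-2/k)\le1-1/k$, \eqref{eq:rec} gives $\E[z_{k+1}\mid\mathcal F_k]\le z_k-z_k/k+e_k$. Hence
\[
z_k+\sum_{k_0\le j<k}z_j/j+\sum_{j\ge k}e_j
\]
is a nonnegative supermartingale and converges almost surely. It follows that $\sum_jz_j/j<\infty$ and that $z_k$ converges. The limit must be zero.
\end{IEEEproof}

Almost sure convergence without a rate was proved for DOSP-S in \cite[Theorem~2]{laz}, under strict concavity in place of \eqref{eq:rsi}.

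\section{Convergence Rate}\label{sec:rate}

\subsection{Rate with plain messages}

\begin{theorem}\label{thm:rate}
For every $N$ and every $k\ge3$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
D_k\le\frac3\mu\sqrt{\frac{\kappa(V_0+V_1/\qr)}{\qa k}}+4R^2\Big(\frac{k_0}k\Big)^2
\qquad\text{and}\qquad
D_k\le\Big(3+\frac{20R^2}{\kappa r^2}\Big)\varepsilon_k .
\end{equation}
If $F$ is concave, the actions actually played satisfy, for $K\ge k_0$,
\begin{equation}\label{eq:regret}
\frac1K\sum_{k=K}^{2K-1}\big(F(\ba^*)-\E F(\widehat\ba_k)\big)\le\lambda\mu(D_K+4\varepsilon_K).
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
For $\lambda\ge1$ and current step-sizes $\beta,\gamma$, the recursion in \cite[Lemma~1]{laz} reads, up to constant factors in each coefficient,
\[
D_{k+1}\le(1-\qa\mu\beta\gamma)D_k+\alpha_G\lambda^2\beta\gamma^2\sqrt{D_k}+\qa V\beta^2 .
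\]
The coefficient $\qa\mu\beta\gamma$ must be at least of order $1/k$. The resulting bound is then at least of order
\[
(\lambda N\kappa\gamma)^2+\frac V{\mu^2\gamma^2\qa k}\ \ge\ 2\lambda N\sqrt\kappa\,\varepsilon_k .
\]
Retuning $\gamma$ would therefore already turn $\qr^{-1}$ into $\qr^{-1/2}$ in \eqref{eq:old}, but it leaves the factor $\lambda N\sqrt\kappa$ that Theorem~\ref{thm:rate} removes.
\end{remark}

The remaining factor $\sqrt\kappa$ can be traded for a measure of the coupling between nodes. In the next statement, $F$ may bend arbitrarily sharply in each node's own action.

\begin{proposition}\label{prop:weak}
Replace \eqref{eq:diag} by the conditions $\nabla^2F\preceq-\qa\mu I$ and $\sum_{j\ne i}|\partial_{ij}F|\le\chi\qa\mu$ on $\mathcal A$, for all $i$. Use $(1+\chi)^2$ in place of $\kappa$ in \eqref{eq:steps} and in $k_0$. Then Algorithm~\ref{alg} satisfies, for all $k$,
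\[
D_k\le\frac{208(1+\chi)}\mu\sqrt{\frac V{\qa k}}+8R^2\Big(\frac{k_0}k\Big)^{3/4}.
\]
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:weak}. It extends the one-dimensional fact, familiar from the Kiefer--Wolfowitz procedure \cite{kw}, that smoothing moves the maximizer of a concave function by at most the smoothing radius.
\end{IEEEproof}

\subsection{Rate with relaying}\label{sec:relay}

We now let nodes forward the observations of others. Suppose that $r\ge R/2$ and
\begin{equation}\label{eq:lip}
\|\nabla F(\ba)\|\le\bar\kappa\qa\mu\|\ba-\ba^*\|\qquad(\ba\in\mathcal A).
\end{equation}
By \eqref{eq:hess}, the hypotheses of \cite{laz} give \eqref{eq:lip} with $\bar\kappa=(1+\lambda)\alpha_G/\mu$. Put $M=\lceil\bar\kappa^2\rceil$ and $m=\lceil M\ln(V/V_0)\rceil$. For a horizon $K\ge8m$, put
\[
b=\Big\lfloor\frac K{8m}\Big\rfloor,\qquad\varepsilon^0=\frac1\mu\sqrt{\frac{\kappa V_0}{\qa K}},\qquad\gamma=2\sqrt{\frac{\varepsilon^0}\kappa},\qquad\tau_s=\frac2{2M+(s-m)_+}.
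\]
If $\gamma>R/2$, the nodes simply stay at their midpoints. Otherwise they run Algorithm~\ref{alg} for $K-4mb$ slots and call the result $\bs y_0$. They then perform stages $s=0,\dots,2m-1$:
\begin{enumerate}
\item For $b$ slots, active nodes play $y_{i,s}+\gamma\Phi_{i,k}$. The \emph{record} of a node lists its observations with their slots.
\item For $b$ more slots, active nodes play $y_{i,s}$ and broadcast all records of this stage that they hold.
\item Node $i$ computes the average $\bar g_{i,s}$ of $\gamma^{-1}\delta_{i,k}\psi(\Phi_{i,k})\sum_j\widetilde u_{j,k}$ over the first $b$ slots, counting missing values as zero. It obtains $y_{i,s+1}$ by projecting $y_{i,s}+\tau_s\bar g_{i,s}/(\qa\mu)$ onto $[a_{i,\min}+\gamma,a_{i,\max}-\gamma]$.
\end{enumerate}
The output is $\ba_{K+1}=\bs y_{2m}$.

\begin{theorem}\label{thm:relay}
The relaying protocol satisfies
\begin{equation}\label{eq:relay}
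D_{K+1}\le\frac{300}\mu\sqrt{\frac{\kappa V_0}{\qa K}}+8mR^2N^3\exp\Big(-\frac{\min\{1,\lambda\qr\}\,\qa K}{256\,m}\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:relay}.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

Let $\mathcal P$ be the class of problems on $\mathcal A=[-R,R]^N$ that satisfy Assumptions~\ref{as:net}--\ref{as:F} with $r=R/2$ and
\[
-\kappa\qa\mu I\preceq\nabla^2F\preceq-\qa\mu I .
\]
Let $D_k^{\rm all}$ be the infimum of $\sup_{\mathcal P}D_k$ over all protocols, and $D_k^{\rm plain}$ the infimum over plain protocols. We assume
\begin{equation}\label{eq:range}
N\ge2,\qquad\lambda\ge1,\qquad\kappa\ge3,\qquad\max\{V_1,\,360\lambda^2\mu^2R^4\}\le V_0\le\lambda V_1 .
\end{equation}
The range $V_1\le V_0\le\lambda V_1$ runs from uncorrelated to fully correlated observations. The other bound on $V_0$ leaves room for the variation of a strongly concave utility over $\mathcal A$. Define
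\[
\Gamma_k(v)=\min\Big\{R^2,\ \frac1\mu\sqrt{\frac v{\qa k}}\Big\}.
\]

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, under \eqref{eq:range} and with $t=\qa k$:
\begin{enumerate}
\item[(a)] $D_k^{\rm all}\ge c\,\Gamma_k(V_0)$ for all $k$, even if every node sees all observations and all activity.
\item[(b)] If $\qa\le1/2$, then $D_k^{\rm plain}\ge c\lambda^{-1}\Gamma_k(V)$ for all $k$.
\item[(c)] $D_k^{\rm all}\ge c\,\Gamma_k(V)$ whenever
\begin{equation}\label{eq:early}
N\ge8\lambda^2t^2\exp\Big(\lambda\qr t+(1+\lambda\qr)\sqrt{\lambda t/\qr}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:lower}. In (b) and (c), the sign of $a_i^*$ is hidden in the utilities of the other nodes. For (c) we show that, with good probability, no chain of messages or actions carries a lost observation back to node $i$.
\end{IEEEproof}

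The hard problems have smooth Lipschitz utilities, a strongly concave $F$, and $|\partial_{ij}G|\le8\mu$. The lower bounds thus do not come from having relaxed the regularity assumptions of \cite{laz}. We can now state the minimax rate.

\begin{theorem}\label{thm:minimax}
Fix $\lambda,\qr,\mu,\kappa,R,V_0,V_1$ as in \eqref{eq:range}. Let $\qa=\lambda/N$ and $t^*=\ln N/(\lambda\qr)$, and define $m$ as above with $\bar\kappa=\kappa$. There are universal constants $c,C>0$ such that, for $k\ge3$:
\begin{enumerate}
\item[(i)] For all $N\ge2\lambda$,
\[
c\lambda^{-1}\Gamma_k(V_0+V_1/\qr)\le D_k^{\rm plain}\le C\sqrt\kappa\,\Gamma_k(V_0+V_1/\qr).
\]
\item[(ii)] For each $\xi\in(0,1)$ and all large $N$, if $\qa k\le(1-\xi)t^*$, then
\[
c\,\Gamma_k(V_0+V_1/\qr)\le D_k^{\rm all}\le D_k^{\rm plain}\le C\sqrt\kappa\,\Gamma_k(V_0+V_1/\qr).
\]
\item[(iii)] For all large $N$, if $\qa k\ge800\,m\max\{1,\lambda\qr\}\,t^*$, then
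\[
c\,\Gamma_k(V_0)\le D_k^{\rm all}\le C\sqrt\kappa\,\Gamma_k(V_0).
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The lower bounds are those of Theorem~\ref{thm:lower}. For (ii), note that the right side of \eqref{eq:early} increases with $t$ and equals $N^{1-\xi+o(1)}$ at $t=(1-\xi)t^*$. The upper bounds in (i) and (ii) follow from \eqref{eq:rate} and $D_k\le4R^2$.

For (iii), apply \eqref{eq:relay} with $K=k-1$, and write its exponential as $e^{-x}$. For large $N$ we have $x\ge3.1\ln N$, so $N^3e^{-x}\le e^{-x/31}$. As $x$ is a fixed multiple of $\qa K$, the second term of \eqref{eq:relay} is smaller than the first once $N$ is large.
\end{IEEEproof}

The hard problems have $\chi=0$. By Proposition~\ref{prop:weak}, the factor $\sqrt\kappa$ therefore disappears from the leading term in (i) and (ii) on subclasses with bounded $\chi$.

\section{Conclusion}\label{sec:concl}

With a bounded mean number of active nodes and a bounded condition number, the minimax error of algorithms that exchange only utilities has order $(\qr\qa k)^{-1/2}$, uniformly in the size of the network. Richer messages do not improve this order before about $\ln N/(\lambda\qr)$ activations per node. After a multiple of that time, independent of $N$, they remove the cost of packet loss.

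We have not determined whether $\sqrt\kappa$ is necessary for strongly coupled utilities under sparse activity. The factor $\lambda$ in Theorem~\ref{thm:minimax}(i) and the window between cases (ii) and (iii) also remain open. Finally, the relaying protocol uses long messages, and we do not know how short they can be made.

\appendix

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Proposition~\ref{prop:rec} gives $D_{k+1}\le(1-2/k)D_k+4\varepsilon_k/k$ for $k\ge k_0$. Since $\varepsilon_{k+1}\ge(1-\frac1{2k})\varepsilon_k$,
\[
\Big(1-\frac2k\Big)3\varepsilon_k+\frac{4\varepsilon_k}k=3\varepsilon_k\Big(1-\frac2{3k}\Big)\le3\varepsilon_{k+1}.
\]
Starting from $D_{k_0}\le4R^2$, induction yields
\begin{equation}\label{eq:prod}
D_k\le3\varepsilon_k+4R^2\prod_{j=k_0}^{k-1}\Big(1-\frac2j\Big).
\end{equation}
For $k\le k_0$ the product is empty and the bound is trivial. The first bound in \eqref{eq:rate} follows from $1-2/j\le(j/(j+1))^2$.

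If $x_0\le2$, then $k_0=2$ and the product vanishes for $k\ge3$. If $x_0>2$, then $k_0\le1.5x_0$, and the product is at most
\[
\min\{1,(k_0/k)^2\}\le\sqrt{\frac{1.5x_0}k}=\frac{\sqrt{1.5}\,\gamma_k^2}{r^2}\le\frac{5\varepsilon_k}{\kappa r^2}.
\]
This proves the second bound.

For \eqref{eq:regret}, rewrite \eqref{eq:rec} as $2\E\rho_k\le k(D_k-D_{k+1})+4\varepsilon_k$ and sum over $K\le k<2K$:
\[
2\sum_k\E\rho_k\le KD_K+\sum_kD_k+4K\varepsilon_K .
\]
As $D_k\le\E\rho_k$, we get $\sum_k\E\rho_k\le K(D_K+4\varepsilon_K)$. Concavity gives $F(\ba^*)-\E F(\widehat\ba_k)\le\lambda\mu\E\rho_k$, which completes the proof.

\subsection{Proof of Proposition~\ref{prop:weak}}\label{app:weak}

The bound is trivial for $k\le k_0$, so let $k\ge k_0$. Let $Q_k=\ba^*+[-\gamma_k,\gamma_k]^N$ and $Y_k=N^{-1}\E\,\mathrm{dist}(\ba_k,Q_k)^2$. Let $\bs v$ be $\ba_k$ minus its projection onto $Q_k$, and write
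\[
\widehat\ba_k=\ba^*+\bs z+\bs v .
\]
Then $|z_i|\le2\gamma_k$ and $z_iv_i\ge0$. Moreover $a_i^*+z_i$ lies between $a_i^*$ and $\widehat a_{i,k}$, so $\ba^*+\bs z\in\mathcal A$.

Let $\bs e_i$ be the $i$th basis vector. Concavity and $\nabla F(\ba^*)=0$ give $v_i\partial_iF(\ba^*+z_i\bs e_i)\le0$. Moving the other coordinates by $z_j$ changes $\partial_iF$ by at most $2\gamma_k\chi\qa\mu$. With strong concavity,
\begin{align*}
\bs v^T\nabla F(\widehat\ba_k)&\le\bs v^T\nabla F(\ba^*+\bs z)-\qa\mu\|\bs v\|^2\\
&\le\qa\mu\sum_i\big(2\chi\gamma_k|v_i|-v_i^2\big)\le\qa\mu\Big(2N\chi^2\gamma_k^2-\frac12\|\bs v\|^2\Big).
\end{align*}
The projection in the algorithm does not increase any $|a_i-a_i^*|$, so $\mathrm{dist}(\ba_{k+1},Q_k)\le\|\bs v+\beta_k\bs g_k\|$. The proof of \eqref{eq:grad} did not use \eqref{eq:diag}. Using \eqref{eq:grad} and $(1+\chi)^2\gamma_k^2=4\varepsilon_k$,
\[
N^{-1}\E\,\mathrm{dist}(\ba_{k+1},Q_k)^2\le\Big(1-\frac1k\Big)Y_k+\Big(16+\frac{\pi^2}4\Big)\frac{\varepsilon_k}k .
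\]
Replacing $Q_k$ by $Q_{k+1}$ increases the distance by at most $\sqrt N(\gamma_k-\gamma_{k+1})\le\sqrt N\gamma_k/(4k)$. The inequality $(x+y)^2\le(1+\frac1{4k})x^2+(1+4k)y^2$ then gives
\[
Y_{k+1}\le\Big(1-\frac3{4k}\Big)Y_k+\frac{25\varepsilon_k}k .
\]
The induction used for \eqref{eq:prod}, with $1-\frac3{4j}\le(j/(j+1))^{3/4}$, yields $Y_k\le100\varepsilon_k+4R^2(k_0/k)^{3/4}$. Finally, $D_k\le2Y_k+2\gamma_k^2\le2Y_k+8\varepsilon_k$.

\subsection{Proof of Theorem~\ref{thm:relay}}\label{app:relay}

We first bound the time needed to spread the records.

\begin{lemma}\label{lem:flood}
After $b$ relay slots, every node holds every record, except with probability at most $N^3\exp(-\qa\min\{1,\lambda\qr\}b/16)$.
\end{lemma}

\begin{IEEEproof}
Discarding received messages only slows the spread, so we may lower the reception probability to $q=\min\{\qr,1/\lambda\}$. Fix a record held by $z$ nodes, $1\le z<N$. Let $X$ be the number of these nodes that are active in the next slot, and $Z$ the number of new holders. Put $\nu=(N-z)z\qa^2q$, so that $\nu\le z$. Since $z\qa q\le1$,
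\[
\E Z=(N-z)\qa\big(1-(1-\qa q)^z\big)\in[\nu/2,\nu].
\]
Given $X$, the other nodes become holders independently, each with probability at most $\qa qX$. Hence
\[
\E[Z(Z-1)]\le(N-z)^2\qa^2q^2(z\qa+z^2\qa^2)\le\nu+\nu^2,
\]
and $\E[Z(z+Z)]\le4z\nu$. By the Cauchy--Schwarz inequality,
\[
\E\frac Z{z+Z}\ge\frac{(\E Z)^2}{\E[Z(z+Z)]}\ge\frac\nu{16z}.
\]
The potential $\Psi=N/z-1$ decreases in this slot by $\frac Nz\cdot\frac Z{z+Z}$. The mean decrease is therefore at least $\Psi\qa\lambda q/16$. Initially $\Psi\le N$, and $\Psi\ge1/N$ while $z<N$. Markov's inequality and a union bound over the $N$ records finish the proof.
\end{IEEEproof}

If $\gamma>R/2$, then $D_{K+1}\le R^2\le4\gamma^2\le16\varepsilon^0$. Assume $\gamma\le R/2\le r$. Since $\gamma\le\gamma_{i,k}$ for $k\le K$, both $\bs y_0$ and $\ba^*$ lie in the box used for the projections.

Consider the ideal process in which all records always arrive. It agrees with the real process unless one of the $2m$ relay periods fails. We have $d_{K+1}\le4R^2$ and $b\ge K/(16m)$, so by Lemma~\ref{lem:flood} failures cost at most the second term of \eqref{eq:relay}.

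In the ideal process, given $\bs y_s$, the vector $\bar{\bs g}_s$ is an average of $b$ independent estimates from Proposition~\ref{prop:grad}. Its mean is $\E\nabla F(\bs y_s+\gamma\bs\Phi)$, and each coordinate has variance at most $\pi^2\qa V_0/(b\gamma^2)$. Put
\[
Y_s=\frac{\E\|\bs y_s-\ba^*\|^2}N,\qquad\widehat Y_s=Y_s+\gamma^2\E\Phi_{i,k}^2,\qquad W=\frac{\pi^2V_0}{\qa\mu^2b\gamma^2}.
\]
From \eqref{eq:rsi}, \eqref{eq:drift}, \eqref{eq:lip} and $\tau_s\bar\kappa^2\le1$,
\begin{align*}
Y_{s+1}&\le Y_s-2\tau_s\widehat Y_s+\tfrac27\tau_s\kappa\gamma^2+\tau_s^2\bar\kappa^2\widehat Y_s+\tau_s^2W\\
&\le(1-\tau_s)Y_s+\tfrac87\tau_s\varepsilon^0+\tau_s^2W .
\end{align*}
For $s<m$ we have $\tau_s=1/M$. Thus $Y_m\le B+W/M$, where $B=e^{-m/M}Y_0+\frac87\varepsilon^0$.

For $s\ge m$, let $j=2M+s-m$, so that $\tau_s=2/j$. Since $(1-2/j)\,4/j+4/j^2\le4/(j+1)$, induction gives $Y_s\le B+4W/j$. In particular $Y_{2m}\le B+4W/m$.

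It remains to bound these terms. The first phase lasts at least $K/2$ slots, so Theorem~\ref{thm:rate} gives $Y_0\le83\sqrt2\,\varepsilon^0\sqrt{V/V_0}$. As $e^{-m/M}\le V_0/V$, we get $B\le119\varepsilon^0$. Finally, $bm\ge K/16$ gives $4W/m\le16\pi^2\varepsilon^0$. Hence $Y_{2m}\le300\varepsilon^0$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We write TV for total variation distance and KL for Kullback--Leibler divergence. We use the chain rule for KL, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and $\mathrm{KL}(f\|g)\le\int(f-g)^2/g$; see \cite{tsy} for the two inequalities.

\subsubsection{The hard objectives}

Put $U=\mu R^2$. For an amplitude $A\in(0,U]$, let $w=\sqrt{A/\mu}$ and $h(x)=A\sin(x/w)$. Given a set $\mathcal L$ of nodes, let $\theta_j=\pm1$ for $j\in\mathcal L$ and $\theta_j=0$ otherwise. All three constructions have the objective
\begin{equation}\label{eq:hard}
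F_{\bs\theta}(\ba)=\qa\sum_j\big(-\mu a_j^2+\theta_jh(a_j)\big).
\end{equation}
They differ in how it is divided among the local utilities.

Since $|h''|\le\mu$, the Hessian of $F_{\bs\theta}$ lies between $-3\qa\mu I$ and $-\qa\mu I$. The maximizer is $a_j^*=\theta_j\zeta w$, where $\zeta\in(0.4,0.5)$ solves $2\zeta=\cos\zeta$. As $w\le R$, the margin is at least $R/2$. The next lemma is Assouad's argument \cite{tsy}, applied to each node's own history.

\begin{lemma}\label{lem:assouad}
Suppose that, for every $\bs\theta$ and $i\in\mathcal L$, flipping $\theta_i$ changes the joint law of the seeds and the history of node $i$ up to slot $k$ by at most $1/2$ in TV. Then
\[
\max_{\bs\theta}D_k\ge\frac{|\mathcal L|}N\cdot\frac A{25\mu}.
\]
\end{lemma}

\begin{IEEEproof}
Draw the signs uniformly. The sign of $a_{i,k}$ is a test for $\theta_i$, and it errs with probability at least $1/4$. An error implies $(a_{i,k}-a_i^*)^2\ge0.16\,w^2$. Sum over $i\in\mathcal L$.
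\end{IEEEproof}

Let $\E_i$ denote expectation given that node $i$ is active, and let $n$ be the number of active nodes. Under this conditioning, $n-1$ is binomial with parameters $N-1$ and $\qa$. For $\lambda\ge1$,
\begin{equation}\label{eq:n}
\E_in\le2\lambda,\qquad\E_in^2\le5\lambda^2,\qquad\E_i\frac1n=\frac{1-(1-\qa)^N}\lambda\le\frac1\lambda,\qquad\E_i\frac{\mathbf 1_{n\ge2}}{n-1}\le\frac2\lambda .
\end{equation}

\subsubsection{Proof of (a)}

Let $\mathcal L$ contain all nodes and $A=\min\{U,\frac13\sqrt{V_0/t}\}$. Take no additive noise, a state $S\sim\mathcal N(0,V_0/2)$, and, for active $j$,
\[
u_j=-\mu a_j^2+\frac Yn,\qquad Y=\sum_l\delta_l\theta_lh(a_l)+S .
\]
The objective is \eqref{eq:hard}. By \eqref{eq:n} and \eqref{eq:range}, the two moments in Assumption~\ref{as:mom} are at most
\[
20\lambda^2U^2+V_0/2\le V_0\qquad\text{and}\qquad8\lambda U^2+V_0/(2\lambda)\le V_1 .
\]

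Given the activity and the actions, all observations of a slot are functions of $Y$. Flipping $\theta_i$ shifts the mean of $Y$ by at most $2A\delta_i$. By the chain rule, the KL divergence between the complete transcripts is at most $4tA^2/V_0\le4/9$. Lemma~\ref{lem:assouad} applies and gives $\max_{\bs\theta}D_k\ge\Gamma_k(V_0)/75$.

\subsubsection{Common setting for (b) and (c)}

We have $\Gamma_k(V)\le\Gamma_k(V_0)+\Gamma_k(V_1/\qr)$. In view of (a), it suffices to prove both claims with $\Gamma_k(V_1/\qr)$. We use independent noises $\eta_{j,k}\sim\mathcal N(0,\sigma^2)$ and set
\begin{equation}\label{eq:A}
\sigma^2=\frac{V_1}{8\lambda},\qquad A=\min\Big\{U,\ \frac1{108}\sqrt{\frac{V_1}{\qr t}}\Big\}.
\end{equation}
By \eqref{eq:range}, $\sigma^2\ge45U^2$.

In both constructions, given the activity and the actions, the observations of the active nodes will be independent, with means at most $6U$ in absolute value and variances at most $2\sigma^2$. The two moments in Assumption~\ref{as:mom} are then at most
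\[
180\lambda^2U^2+V_1/2\le V_0\qquad\text{and}\qquad72\lambda U^2+V_1/2\le V_1 .
\]
So these problems belong to $\mathcal P$.

\subsubsection{Proof of (b)}

Let $\mathcal L$ consist of $\ell=\lfloor1/(2\qa)\rfloor$ nodes, called learners, and call the other nodes sensors. Then $1/(4\lambda)\le\ell/N\le1/2$. Put
\[
p_1=(1-\qa)^\ell\ge\tfrac12,\qquad
p_2=(1-\qa)^{\ell-1}\big(1-(1-\qa)^{N-\ell}\big)\ge\tfrac12(1-e^{-1/2})\ge\tfrac16 .
\]
Here $p_1$ is the probability that no learner is active. Given that a learner is active, $p_2$ is the probability that no other learner and at least one sensor are active.

An active learner $i$ has utility $-\mu a_i^2$. An active sensor $j$ has utility
\[
u_j=\begin{cases}
-\mu a_j^2/p_1&\text{if no learner is active,}\\
\theta_ih(a_i)/\big(p_2(n-1)\big)&\text{if $i$ is the only active learner,}\\
0&\text{otherwise.}
\end{cases}
\]
All utilities are at most $6U$ in absolute value, and the objective is \eqref{eq:hard}.

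When a learner is active, no utility depends on the action of a sensor. Under a plain protocol, the sensors' decisions therefore have no effect on the joint history of the learners. Condition on the seeds, the activity and the receptions, and apply the chain rule to this joint history.

The only observations whose conditional law depends on $\theta_i$ are the sensor utilities that node $i$ receives while it is the only active learner. Each contributes at most $2A^2/(p_2^2(n-1)^2\sigma^2)$, and given the activity their mean number is $(n-1)\qr$. By \eqref{eq:n} and \eqref{eq:A},
\[
\mathrm{KL}\le t\qr\cdot\frac{72A^2}{\sigma^2}\cdot\frac2\lambda=\frac{1152\,t\qr A^2}{V_1}<\frac12 .
\]
Lemma~\ref{lem:assouad} gives $\max_{\bs\theta}D_k\ge A/(100\lambda\mu)$, which proves (b).

\subsubsection{Proof of (c)}

Let $\mathcal L$ contain all nodes. Put
\[
p_0=1-(1-\qa)^{N-1}\ge1-e^{-1/2}>\frac13,\qquad p=\frac A{p_0\sigma}.
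\]
By \eqref{eq:A} and $\sigma^2\ge45U^2$,
\begin{equation}\label{eq:p}
p\le\frac12,\qquad p^2\le\frac\lambda{162\,\qr t}.
\end{equation}

In a slot with $n\ge2$, the environment \emph{attaches} each active node $j$, independently with probability $p$, to a uniformly chosen other active node $l$. This can be realized by a state independent of the activity, consisting of a coin and a random ordering of the other nodes for each $j$. Set
\[
u_j=-\mu a_j^2+\begin{cases}\theta_lh(a_l)/(p\,p_0)&\text{if $j$ is attached to $l$,}\\0&\text{if $j$ is not attached.}\end{cases}
\]
The second term is at most $\sigma$ in absolute value, and its mean is at most $A/p_0\le3U$ in absolute value. Summed over $j$, its mean given the activity is $\mathbf 1_{n\ge2}\sum_l\delta_l\theta_lh(a_l)/p_0$. Hence the objective is \eqref{eq:hard}.

Fix a protocol, a node $i$ and the signs $\theta_l$ for $l\ne i$. We verify the hypothesis of Lemma~\ref{lem:assouad} in three steps.

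\emph{Step 1: the nodes that may depend on $\theta_i$.}
Define increasing sets $T_s$ of marked nodes, none containing $i$, with $T_1=\emptyset$. If $i$ is active at slot $s$, form $T_{s+1}$ by adding all other active nodes. If $i$ is inactive, add each node that
\begin{itemize}
\item receives the message of a node of $T_s$, or
\item is attached to a node of $T_s$, or
\item receives the message of a node attached to a node of $T_s$.
\end{itemize}
These sets depend neither on the protocol nor on $\bs\theta$.

For an active node of $T_s$, the three rules add on average at most $\lambda\qr$, $p$ and $p\lambda\qr$ nodes respectively. With $\omega=\lambda\qr+p(1+\lambda\qr)$, we obtain
\[
\E|T_{s+1}|\le(1+\qa\omega)\E|T_s|+\qa\lambda,
\]
so $\E|T_s|\le\lambda te^{\omega t}$ for $s\le k$.

Let $\mathcal E$ be the event that, at some slot $s\le k$, node $i$ and a node of $T_s$ are both active. The activity at slot $s$ is independent of $T_s$. Using $pt\le\sqrt{\lambda t/\qr}$ and \eqref{eq:early},
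\begin{equation}\label{eq:bad}
\mathbb P(\mathcal E)\le k\qa^2\lambda te^{\omega t}=\frac{\lambda^2t^2e^{\omega t}}N\le\frac18 .
\end{equation}

\emph{Step 2: a surrogate history for node $i$.}
Run the protocol a second time with the same seeds and random variables, but make all nodes inactive in the slots where $\delta_{i,s}=1$. Let $H^\circ_{j,s}$ be the history of node $j$ before slot $s$ in this run. Node $i$ never acts in it, so these histories do not depend on $\theta_i$.

Every node $j\ne i$ outside $T_s$ has real history $H^\circ_{j,s}$. To see this, argue by induction and consider a node $j\ne i$ outside $T_{s+1}$. If $j$ is inactive at slot $s$, neither of its histories changes. If $j$ is active, then $i$ is inactive. By the marking rules, the following nodes all lie outside $T_s$: node $j$, the nodes whose messages it receives, and the nodes to which any of these is attached. They act identically in both runs. Hence $j$ makes the same observation and receives the same messages.

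Now define a surrogate history of node $i$. In each slot $s$ with $\delta_{i,s}=1$, node $i$ acts according to its surrogate history so far, and every other active node $j$ acts according to $H^\circ_{j,s}$. Observations are generated from the state and noises of slot $s$. Node $j$ forms its message from $H^\circ_{j,s}$ and its new observation, and node $i$ receives the messages from $\mathcal I^{(i,s)}$. By the previous paragraph, the surrogate and real histories of node $i$ coincide outside $\mathcal E$.

\emph{Step 3: the information in the surrogate history.}
Condition on the seeds, all activity and receptions, and the states and noises of the slots where $i$ is inactive. The law of these variables does not depend on $\theta_i$, and they determine all $H^\circ_{j,s}$. The surrogate history is then a function of the surrogate observations of node $i$ and of the nodes $j\in\mathcal I^{(i,s)}$, in the slots where $i$ is active.

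Given the earlier ones, the observations of a slot are independent. That of node $i$ has the same law for both values of $\theta_i$. Let $\phi_x$ be the density of $\mathcal N(x,\sigma^2)$. For $j\ne i$, the observation plus $\mu\widehat a_{j,s}^2$ has density
\[
f_\pm=(1-p)\phi_0+\frac p{n-1}\sum_{l\ne i,j}\delta_l\phi_{x_l}+\frac p{n-1}\phi_{\pm x}
\]
when $\theta_i=\pm1$. Here $x$ and the $x_l$ are determined by the conditioning and the past, and $|x|\le\sigma$. Since $f_\pm\ge\phi_0/2$,
\[
\mathrm{KL}(f_+\|f_-)\le\frac{2p^2}{(n-1)^2}\int\frac{(\phi_x-\phi_{-x})^2}{\phi_0}
=\frac{8p^2\sinh(x^2/\sigma^2)}{(n-1)^2}\le\frac{10p^2}{(n-1)^2}.
\]
Given the activity, node $i$ receives on average $(n-1)\qr$ messages in such a slot. By the chain rule, \eqref{eq:n} and \eqref{eq:p}, the total divergence is at most
\[
t\qr\cdot10p^2\cdot\frac2\lambda\le\frac{20}{162}<\frac18 .
\]

The two surrogate laws are thus within $1/4$ in TV. By \eqref{eq:bad}, the two real laws are within $1/4+2\cdot\frac18=\frac12$. Lemma~\ref{lem:assouad} gives
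\[
\max_{\bs\theta}D_k\ge\frac A{25\mu}\ge\frac{\Gamma_k(V_1/\qr)}{2700},
\]
which proves (c).

\end{document}
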